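\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\oX}{\overline{X}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Pessimism Done Right:\\ Bandit Regret and the Half-Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding independent noise to the empirical means and playing the largest is a standard way to explore in stochastic bandits.
Boltzmann--Gumbel exploration does this with a skewed noise, whose long upper tail secures regret $O(\log^2 T)$ on every subgaussian
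problem, whatever the variance. Does it matter which tail is the long one? Can an algorithm explore if it never rates an arm above its
empirical mean? We determine exactly which regret rates such pessimistic perturbations can guarantee. With $K$ arms, a regular rate
$Q(T)=O(\sqrt T)$ is attainable if and only if the $(K-1)$-fold composition $Q\circ\dots\circ Q$ grows faster than the logarithm. For two
arms, pessimism therefore costs nothing in rate. For three arms the threshold is the \emph{half-logarithm}, a solution of
$L(L(T))=\log T$, which lies above every power of $\log T$ and below every power of $T$. The lower bound applies on every problem with a
unique best arm, and to all perturbations whose upper tail is at most Gaussian. We also show that rescaling a single noise distribution,
as Boltzmann--Gumbel exploration does, cannot reach this threshold for $K\ge3$: its best regret exponent is $\frac{K-2}{K-1}$.
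\end{abstract}

\section{Introduction}
Random perturbation is one of the basic ways of trading off exploration and exploitation. In stochastic multi-armed bandits it commonly
takes the form
\begin{equation}\label{eq:rule}
 I_{t+1}=\argmax_i\,\{\hmu_{t,i}+\xi_{t,i}\},
\end{equation}
where $\hmu_{t,i}$ is the empirical mean of arm $i$, and the $\xi_{t,i}$ are independent, with laws determined by the number of times
$N_{t,i}$ that each arm has been drawn. Gaussian noise of variance proportional to $1/N_{t,i}$ gives Thompson sampling \cite{AG13}.
Cesa-Bianchi, Gentile, Lugosi and Neu \cite{CGLN17} arrived at another instance by giving each arm its own temperature in Boltzmann
exploration. Their \emph{Boltzmann--Gumbel exploration} (BGE) takes $\xi_{t,i}=CZ_{t,i}/\sqrt{N_{t,i}}$ with Gumbel variables $Z_{t,i}$.
They point out an unusual feature of this choice: every value of $C$ gives regret $O(\log^2T)$ on every subgaussian problem, however badly
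the variance is underestimated.

The Gumbel distribution is lopsided. Its upper tail is exponential and its lower tail is doubly exponential, and the robustness of BGE comes
from the former: an arm that looks bad keeps a chance of being promoted. Yet~\eqref{eq:rule} depends only on differences, and an arm that
looks bad is also drawn when its competitors are demoted. This paper asks what happens when the work is left to the lower tail.

As far as we know, all existing regret bounds for~\eqref{eq:rule} rely on the upper tail being heavy enough; see
\cite{AG13,CGLN17,KT19,LYLO20}, and \cite{KSGB19} for a related scheme. Kim and Tewari \cite{KT19} note that bounded noise fails unless it
is inflated with the horizon. Abeille, Janz and Pike-Burke \cite{AJP25} dispense with optimism in the analysis of linear bandits, but their
noise is two-sided and their action sets are smooth and strongly convex. Closest in spirit are subsampling algorithms \cite{BMM14,Chan20},
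which explore by handicapping the leader. Their handicap is computed from the challenger's sample size, so they are not of the
form~\eqref{eq:rule}.

The answer turns out to involve growth rates that we have not seen before in bandit theory. Here is the reason, informally. Take three arms
with distinct means, and suppose that the regret is of order $Q(T)$. The best arm can then afford to step aside only about $Q(T)$ times in
$T$ rounds, and these are the only chances of the second arm. The second arm's perturbation does not depend on whether a better arm exists,
so it steps aside as rarely as a best arm would, about $Q(Q(T))$ times. These are the only chances of the third arm, which has to be sampled
more than $\log T$ times \cite{LR85}. So $Q(Q(T))$ must exceed $\log T$.

We prove that this is the only obstruction. With $K$ arms, nonpositive perturbations can guarantee regret $O(Q(T))$ on all subgaussian
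problems exactly when
\begin{equation}\label{eq:criterion}
 \frac{Q^{\circ(K-1)}(T)}{\log T}\longrightarrow\infty,
\end{equation}
where $Q^{\circ k}$ is the $k$-fold composition of $Q$. Allowing a Gaussian upper tail does not change the criterion. The threshold is thus
a fractional iterate of the logarithm. Such functions are classical in iteration theory \cite{Kne50,Sze62}, and their inverses are known
from circuit complexity \cite{MVW99}. The main difficulty in attaining the threshold comes from arms with equal means, which can jointly
shut out all the others. We show that this forces polynomial regret on the scaling used by BGE, and that the remedy is to be \emph{more}
pessimistic.

\section{Stochastic bandits and perturbation rules}
An \emph{instance} consists of $K\ge2$ reward distributions $\nu_i$ with means $\mu_i$, which are $\sigma$-subgaussian for some finite
$\sigma$ that the learner does not know. The $n$-th draw of arm $i$ returns $X_{i,n}\sim\nu_i$, all rewards being independent. We write
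$\oX_{i,n}$ for the average of the first $n$ of them, $I_t$ for the arm drawn in round $t$, $N_{t,i}$ for the number of draws of arm $i$ in
the first $t$ rounds, $\hmu_{t,i}=\oX_{i,N_{t,i}}$, and $\F_t$ for the history after $t$ rounds. With $\mu^*=\max_i\mu_i$ and
$\Delta_i=\mu^*-\mu_i$, the regret is
\[
 R_T=\sum_{i=1}^K\Delta_i\,\EE{N_{T,i}}.
\]
The smallest positive gap is $\Delta$ and the largest is $\Delta_{\max}$; we ignore the trivial case in which all gaps vanish. Constants
hidden in $O(\cdot)$ may depend on the instance and on the algorithm, but not on time.

A \emph{perturbation rule} is a sequence $(\xi_n)_{n\ge1}$ of random variables in $[-\infty,\infty)$ that tends to $0$ in probability. The
corresponding algorithm draws each arm once and then follows~\eqref{eq:rule}. Given $\F_t$, the $\xi_{t,i}$ are independent, and $\xi_{t,i}$
has the law of $\xi_n$ with $n=N_{t,i}$. We call $\hmu_{t,i}+\xi_{t,i}$ the \emph{index} of arm $i$, and break ties in favor of the smallest
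label. A rule is
\begin{itemize}
 \item \emph{pessimistic} if $\xi_n\le0$ for all $n$;
 \item \emph{light} if for every $x>0$ there is $c>0$ such that $\PP{\xi_n>x}\le e^{-cn}$ for all large $n$;
 \item \emph{reliable} for $K$ arms if there is $a<1$ such that $R_T=O(T^a)$ on every $K$-armed instance.
\end{itemize}
The requirement $\xi_n\to0$ is what makes the sign meaningful, since subtracting a constant from all indices changes nothing. Lightness
places no restriction on the lower tail. Pessimistic rules are light, and so is Gaussian Thompson sampling with any variance parameter. BGE
is not.

A \emph{rate} is an unbounded nondecreasing function $Q:[0,\infty)\to[0,\infty)$ such that $Q(x)/x$ is nonincreasing and $Q(x)=O(\sqrt x)$
as $x\to\infty$. Monotonicity of $Q(x)/x$ gives
\begin{equation}\label{eq:rate}
 Q(x+y)\le Q(x)+Q(y)\qquad\text{and}\qquad Q(Cx)\le CQ(x)\quad\text{for }C\ge1.
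\end{equation}

\section{Pessimism done wrong}
The first thing to try is to keep the scaling of BGE and replace the Gumbel variable by one with a long lower tail. In this section,
$\xi_n=Z/\sqrt n$ for a fixed real random variable $Z$. Such a rule is light precisely when $\PP{Z>z}\le e^{-cz^2}$ for some $c>0$ and all
large $z$.

\subsection{Rescaling a fixed noise gives polynomial regret}
\begin{theorem}\label{thm:fixed}
Let $K\ge3$.
\begin{enumerate}
 \item[(a)] For every light rule of the form $\xi_n=Z/\sqrt n$, there is a $K$-armed instance on which
 $\limsup_{T\to\infty} R_T/T^{(K-2)/(K-1)}=\infty$.
 \item[(b)] For every $\ve>0$, some pessimistic rule of this form has $R_T=O(T^{(K-2)/(K-1)+\ve})$ on every $K$-armed instance.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:fixed}. Its idea is that a lower tail heavy enough to explore also makes arms with equal means share the
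rounds in fixed proportions. If $K-1$ such arms are on top, the remaining arm needs all of them to step aside at once. Each must then do so
with probability about $t^{-1/(K-1)}$, and the same behavior is very expensive when the best arm is unique.

\subsection{Logarithmic regret with two arms}
With two arms this obstruction is absent. If the range of the rewards is known, a purely negative noise even saves a logarithm over the
bound for BGE. The proof is given in Appendix~\ref{app:two}.
\begin{theorem}\label{thm:two}
Let $K=2$, let the rewards lie in $[0,1]$, and let $Z\le0$ satisfy $\PP{Z<-z}=\min\{1/2,\,32/z^2\}$ for all $z>0$. Then the rule
$\xi_n=Z/\sqrt n$ has
\[
 R_T\le\frac{256\log T}{\Delta}+O(1).
\]
\end{theorem}

\section{Pessimism done right}
To get past Theorem~\ref{thm:fixed}, we have to stop equally good arms from sharing the rounds. We do so with a deterministic penalty that
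is much larger than the statistical error and shrinks as an arm is drawn. Among arms with equal means, the one that gets ahead then stays
ahead. Exploration comes from letting each arm occasionally sit out a round. Given a rate $Q$, set
\begin{equation}\label{eq:ours}
 q_n=\min\Bigl\{\frac12,\;Q(n+1)-Q(n)\Bigr\},\qquad
 \xi_n=\begin{cases}-n^{-1/4}&\text{with probability }1-q_n,\\ -\infty&\text{with probability }q_n.\end{cases}
\end{equation}
Since $Q(n+1)-Q(n)\le Q(n)/n\to0$, this is a pessimistic perturbation rule. It uses no knowledge of $\sigma$, the gaps or the horizon.
\begin{theorem}\label{thm:upper}
If the rate $Q$ satisfies~\eqref{eq:criterion}, then on every $K$-armed instance the rule~\eqref{eq:ours} has
\[
 R_T\le2\Delta_{\max}\,Q(T)+O(1).
\]
\end{theorem}
The converse has the same form as the bound of Lai and Robbins \cite{LR85}: a rule that is acceptable everywhere cannot beat the threshold
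anywhere.
\begin{theorem}\label{thm:lower}
Let $Q$ be a rate.
\begin{enumerate}
 \item[(a)] Suppose that a light rule is reliable for $K$ arms, and has $R_T=O(Q(T))$ on at least one $K$-armed instance with a unique
 optimal arm. Then $Q$ satisfies~\eqref{eq:criterion}.
 \item[(b)] Suppose that a pessimistic rule has $R_T=O(Q(T))$ on every $K$-armed instance with rewards in $[0,1]$. Then
 $\liminf_{T\to\infty} Q^{\circ(K-1)}(T)/\log T>0$.
\end{enumerate}
\end{theorem}
A rule with regret $O(Q(T))$ on every instance is reliable. Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) therefore show
that~\eqref{eq:criterion} characterizes the attainable rates, both for pessimistic and for light rules.

To make the threshold explicit, we use the generalized logarithm of Clenshaw and Olver \cite{CO84}, given by $A(x)=x$ on $[0,1]$ and
$A(x)=1+A(\log x)$ for $x\ge1$. For $a\in(0,1]$, define
\[
 L_a(x)=A^{-1}\bigl(A(x)-a\bigr)\quad\text{for }x\ge e,\qquad L_a(x)=xL_a(e)/e\quad\text{for }x<e.
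\]
Then $L_{1/k}^{\circ k}(x)=\log x$ for all large $x$. Appendix~\ref{app:cor} checks that $L_a$ is a rate, that $L_a(T)=T^{o(1)}$, and that
for $a<1$ it exceeds every power of $\log T$. It also contains the proof of the following corollary.
\begin{corollary}\label{cor:half}
Let $L=L_{1/(K-1)}$. For every function $\omega(T)\to\infty$, some pessimistic rule has $R_T=O(\omega(T)L(T))$ on every $K$-armed instance.
Every light rule that is reliable for $K$ arms has $\limsup_{T\to\infty}R_T/L(T)=\infty$ on every $K$-armed instance with a unique optimal
arm.
\end{corollary}
For $K=2$ the threshold is $\log T$, which is also the threshold for arbitrary algorithms when $\sigma$ is unknown \cite{ANKJ21}. For
$K\ge3$, no light rule has polylogarithmic regret on all instances. An upper tail heavier than Gaussian is therefore necessary for the
guarantee that BGE enjoys. Theorem~\ref{thm:lower}(b) shows that knowing the range of the rewards is of little help to a pessimist, as it
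rules out every rate $Q=o(L)$. We do not know whether the rate $L$ itself is attainable on $[0,1]$ when $K\ge3$. Note also that $K$ need not
be known to get subpolynomial regret: $Q(T)=\exp(\sqrt{\log T})$ satisfies~\eqref{eq:criterion} for every $K$.

These results concern growth in $T$. The additive constant in Theorem~\ref{thm:upper} depends on $\sigma$ and on all differences between
the means, and it may be very large. The lower bound uses two features that our rules share with BGE, namely that perturbations are
independent across arms and that their laws do not depend on $t$. With a common clock or shared randomness, the arms could arrange to sit
out together.

\section{Analysis}
We begin with five lemmas that are shared between the proofs. The lower tail of a rule enters through
\[
 f_n(x)=\PP{\xi_n\le-x},\qquad x>0.
\]
The first lemma is the known cost of not knowing the scale of the rewards \cite{ANKJ21,HS23}, in the form that we need.
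\begin{lemma}\label{lem:com}
If a rule is reliable for $K$ arms, then $N_{T,i}/\log T\to\infty$ in probability, for every $K$-armed instance and every arm $i$. If we
only assume $R_T=O(\sqrt T)$ on all instances with rewards in $[0,1]$, then $\PP{N_{T,i}\le\frac12\log T}\to0$ on every instance with
rewards in $[0,\frac14]$. In both cases $N_{T,i}\to\infty$ almost surely.
\end{lemma}
\begin{proof}
Fix $\lambda>0$ and let $n=\lfloor\lambda\log T\rfloor$. Form a second instance by replacing $\nu_i$ with $(1-p)\nu_i+p\delta_B$, where $B$
is large enough to make the new mean at least $\mu^*+\frac14$. The event $\{N_{T,i}\le n\}$ involves only the first $n$ rewards of arm $i$.
The instances can be coupled so that these rewards agree with probability at least $(1-p)^n$, on an event independent of the original run.
The regret on the second instance is thus at least
\[
 \tfrac14(T-n)\,T^{-\lambda\log\frac1{1-p}}\,\PP{N_{T,i}\le n}.
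\]
If this is $O(T^a)$ and $\lambda\log\frac1{1-p}<1-a$, the probability tends to $0$. For the first claim, take $p$ small. For the second,
take $\lambda=p=a=\frac12$ and $B=1$. The last claim follows because $N_{T,i}$ is nondecreasing in $T$.
\end{proof}

The next lemma says that the lower tail is paid for in regret.
\begin{lemma}\label{lem:cost}
Suppose that on some instance with a unique optimal arm, $R_T=o(T)$ and $N_{T,i}\to\infty$ almost surely for all $i$. Then
$\sum_{n\le m}f_n(2\Delta)=O(R_{2m})$.
\end{lemma}
\begin{proof}
Let $j$ be the optimal arm and $h$ an arm with gap $\Delta$. Let $B_t\in\F_t$ be the event that both of their empirical means are within
$\Delta/3$ of the truth and that $f_{N_{t,h}}(\Delta/3)\le\frac12$. On $B_t$, arm $h$ has a larger index than arm $j$ whenever
$\xi_{t,j}\le-2\Delta$ and $\xi_{t,h}>-\Delta/3$. Hence $\PP{I_{t+1}\ne j\mid\F_t}\ge\frac12f_{N_{t,j}}(2\Delta)$ on $B_t$.

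Almost surely, $B_t$ holds for all large $t$. Choose $t_0\ge K$ such that it holds for all $t\ge t_0$ with probability at least $\frac34$.
For large $m$, Markov's inequality gives $\PP{N_{2m,j}>m}\ge\frac34$. When both events occur, every $n\in[t_0,m]$ equals $N_{t,j}$ for some
$t\in[t_0,2m)$. Therefore $R_{2m}\ge\frac\Delta4\sum_{n=t_0}^mf_n(2\Delta)$. The omitted terms are absorbed because $R_{2m}\ge\Delta$.
\end{proof}

A light upper tail accounts for only logarithmically many draws.
\begin{lemma}\label{lem:light}
For a light rule and any $x>0$, the expected number of $t<T$ with $I_{t+1}=i$ and $\xi_{t,i}>x$ is $O(\log T)$.
\end{lemma}
\begin{proof}
At most $c^{-1}\log T$ draws of arm $i$ are made while $N_{t,i}\le c^{-1}\log T$. For large $T$, each of the other rounds has
$\xi_{t,i}>x$ with conditional probability at most $1/T$.
\end{proof}

Say that arm $j$ is \emph{undercut by $x$} at time $t$ if all indices, including its own, are at most $\hmu_{t,j}-x$. The following bound
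uses the comparison argument of Agrawal and Goyal \cite[Lemma~1]{AG13}, which also underlies the analysis of BGE. In those works it is
applied to the optimal arm to bound the regret from above. Our lower bound comes from applying it to each arm in turn.
\begin{lemma}\label{lem:undercut}
Let $n_0$ be such that $f_n(x)\le\frac12$ for all $n\ge n_0$. For every arm $j$ and every $m$, the expected number of times $t$ at which
$n_0\le N_{t,j}\le m$ and arm $j$ is undercut by $x$ is at most $2\sum_{n\le m}f_n(x)$.
\end{lemma}
\begin{proof}
Condition on $\F_t$ with $N_{t,j}=n\ge n_0$, and let $\rho$ be the probability that all other indices are at most $\hmu_{t,j}-x$. Arm $j$ is
undercut with probability $\rho f_n(x)$, and is drawn with probability at least $\rho(1-f_n(x))\ge\rho/2$. The first probability is thus at
most $2f_n(x)$ times the second. Now sum over $t$, and use that arm $j$ is drawn at most once while its count equals $n$.
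\end{proof}

For the upper bounds, assume without loss of generality that $\sigma\ge1$. For $t\ge3$, put $r=r_t=\sigma\sqrt{6\log t}$ and
\[
 \cE_t=\Bigl\{\,|X_{i,n}-\mu_i|\le r\ \text{ and }\ |\oX_{i,n}-\mu_i|\le r/\sqrt n\ \text{ for all $i$ and all $n\le t$}\,\Bigr\}.
\]
By a union bound, $\cE_t$ fails with probability at most $4K/t^2$.
\begin{lemma}\label{lem:finish}
Suppose that a pessimistic rule satisfies $\sum_t\PP{\min_iN_{t,i}<h_t}<\infty$ on some instance, for a sequence with $h_t/\log t\to\infty$.
Then $R_T\le2\Delta_{\max}\sum_{n<T}f_n(\Delta/2)+O(1)$ on that instance.
\end{lemma}
\begin{proof}
Fix an optimal arm $j$, and take $n_0$ as in Lemma~\ref{lem:undercut} for $x=\Delta/2$. The expected number of $t$ at which $\cE_t$ fails or
$\min_iN_{t,i}<h_t$ is finite. At all other large $t$, we have $N_{t,j}\ge n_0$ and every empirical mean is within $\Delta/4$ of the truth.
Every suboptimal arm then has index at most $\hmu_{t,j}-\Delta/2$, so it can be drawn only if arm $j$ is undercut by $\Delta/2$.
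Lemma~\ref{lem:undercut} completes the proof.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:lower}}
For part (a), let $\Delta$ be the gap of the instance on which $R_T=O(Q(T))$, and set $x=2\Delta$. Lemmas~\ref{lem:com} and~\ref{lem:cost}
together with~\eqref{eq:rate} give
\begin{equation}\label{eq:budget}
 \sum_{n\le m}f_n(x)=O(Q(m)).
\end{equation}
This is a statement about the rule alone, so we may use it on another instance. Consider the \emph{staircase}, in which arm $j$ always pays
$\mu_j=2(K-j)x$. Let $g_j(T)=Q^{\circ(j-1)}(T)+\log T$. We claim that on the staircase, $N_{T,j}/g_j(T)$ is bounded in probability for each
$j$. For $j=1$ this holds because $N_{T,1}\le T$.

Assume the claim for some $j<K$. Take $n_0$ as in Lemma~\ref{lem:undercut}, and let $\tau$ be the first time $t\ge K$ with $N_{t,j}\ge n_0$.
By Lemma~\ref{lem:com}, $\tau$ is almost surely finite. If arm $j+1$ is drawn with a perturbation of at most $x$, then all indices are at
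most $\mu_{j+1}+x=\mu_j-x$, so arm $j$ is undercut by $x$. For any $M\ge1$, on the event $\{N_{T,j}\le Mg_j(T)\}$ we therefore have
\[
 N_{T,j+1}\le\tau+Y_T+Y'_T.
\]
Here $Y_T$ counts the draws of arm $j+1$ up to round $T$ with a perturbation above $x$, and $Y'_T$ counts the times at which arm $j$ is
undercut by $x$ while $n_0\le N_{t,j}\le Mg_j(T)$. Lemma~\ref{lem:light} gives $\EE{Y_T}=O(\log T)$. For fixed $M$,
Lemma~\ref{lem:undercut}, \eqref{eq:budget} and~\eqref{eq:rate} give
\[
 \EE{Y'_T}=O\bigl(Q(Mg_j(T))\bigr)=O\bigl(Q^{\circ j}(T)+Q(\log T)\bigr)=O\bigl(g_{j+1}(T)\bigr).
\]
By the induction hypothesis, the event $\{N_{T,j}\le Mg_j(T)\}$ has probability arbitrarily close to $1$ when $M$ is large, uniformly in
$T$. Markov's inequality now proves the claim for $j+1$.

If~\eqref{eq:criterion} failed, then $g_K(T)/\log T$ would be bounded along a subsequence. Along it, $N_{T,K}/\log T$ would be bounded in
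probability, which contradicts Lemma~\ref{lem:com}.

For part (b), set $x=1/(8K)$, so that the staircase has rewards in $[0,\frac14]$. We obtain~\eqref{eq:budget} from the instance in which one
arm always pays $x/2$ and the others pay $0$, using the second part of Lemma~\ref{lem:com}. For a pessimistic rule $Y_T=0$, so the induction
goes through with $g_j(T)=Q^{\circ(j-1)}(T)$. Thus $N_{T,K}/Q^{\circ(K-1)}(T)$ is bounded in probability, whereas
$N_{T,K}>\frac12\log T$ with probability tending to $1$. \qed

\subsection{The proof of Theorem~\ref{thm:upper}}
We will show that every arm is drawn at least a constant times $Q^{\circ(K-1)}(t)$ times by round $t$, with high probability. Fix an arm $i$
and a large $t$. Let $c_0$ satisfy $Q(x)\le c_0\sqrt x$ for $x\ge1$, and put $G(m)=\sum_{n=1}^{m-1}q_n$. As $q_n=Q(n+1)-Q(n)$ for all large
$n$, we have
\[
 Q(m)-O(1)\le G(m)\le Q(m).
\]
The \emph{score} of arm $j$ at time $s$ is $\hmu_{s,j}-N_{s,j}^{-1/4}$. We order the arms by score, placing the smaller label higher in case
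of a tie, and use the words \emph{above} and \emph{below} for this order. The algorithm draws the highest arm that does not sit out, and
draws arm $1$ if all sit out. We keep two counters over the rounds $K+1,\dots,s$:
\begin{itemize}
 \item $U_j(s)$ counts the rounds in which the drawn arm was below $j$;
 \item for $j\ne i$, $V_j(s)$ counts the rounds in which the drawn arm was below $j$ or was arm $i$.
\end{itemize}
The first step shows that an arm drawn $m$ times has passed on about $G(m)$ rounds, no matter how the order has changed in the meantime.
\begin{lemma}\label{lem:pass}
With probability at least $1-2K/t^2$, the following hold for all $s\ge K$:
\begin{align}
 U_j(s)&\le5\bigl(G(N_{s,j})+\log t\bigr)&&\text{for all }j,\label{eq:U}\\
 G(N_{s,j})&\le4V_j(s)+8\log t&&\text{for all }j\ne i.\label{eq:V}
\end{align}
\end{lemma}
\begin{proof}
Condition on $\F_s$, and write $q=q_{N_{s,j}}\le\frac12$ and $p=\PP{I_{s+1}=j\mid\F_s}$.

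Let $\rho$ be the probability that all arms above $j$ sit out. Then $p\ge\rho(1-q)\ge\rho/2$, while $U_j$ increases with probability at most
$\rho q\le2qp$. The process $(3/2)^{U_j(s)}\exp(-2G(N_{s,j}))$ is thus multiplied in expectation by at most $1+qp-(1-e^{-2q})p\le1$.

For $j\neq i$, let $\rho'$ be the probability that all arms above $j$, other than $i$, sit out. Then $p\le\rho'$. If these arms and $j$ sit
out while $i$ does not, then $V_j$ increases. This has probability at least $\rho'q/2\ge qp/2$. The process
$\exp(\frac14G(N_{s,j})-V_j(s))$ is thus multiplied in expectation by at most $1+(e^{q/4}-1)p-(1-e^{-1})qp/2\le1$.

All these processes are nonnegative supermartingales that equal $1$ at time $K$. By Ville's inequality, each of them ever exceeds $t^2$ with
probability at most $t^{-2}$. Taking logarithms and using $2/\log(3/2)<5$ gives the result.
\end{proof}

From here on we work on the intersection of $\cE_t$ with the event of Lemma~\ref{lem:pass}. It has probability at least $1-6K/t^2$, and the
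rest of the argument is deterministic. On $\cE_t$, an arm with mean $\mu$ and count $n\in[(20r)^4,t]$ has
\begin{equation}\label{eq:score}
 \mu-1.05\,n^{-1/4}\le\text{score}\le\mu-0.95\,n^{-1/4}.
\end{equation}
Set $n_*=(1200(c_0+1)r)^4$, which is of order $\log^2t$. The second step shows that the penalty does its job.
\begin{lemma}\label{lem:separate}
Let $j\ne h$ have the same mean. There is no time $s\le t$ with $n_*\le N_{s,j}\le N_{s,h}\le2N_{s,j}$.
\end{lemma}
\begin{proof}
Suppose that $s$ is such a time. Let $\mu$ be the common mean, $m=N_{s,j}$ and $n=\lfloor m/16\rfloor$, so that $n\ge m/17\ge(20r)^4$. Let
$s'<s$ be the first time at which both counts are at least $n$; one of them then equals $n$. We follow the smaller of the two scores.
By~\eqref{eq:score}, it is at most $\mu-1.9\,m^{-1/4}$ at time $s'$ and at least $\mu-1.05\,m^{-1/4}$ at time $s$.

The smaller score can rise only when the arm with the strictly smaller score is drawn. Such a round is counted by $U_j$ or $U_h$. On
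$\cE_t$, a draw between times $s'$ and $s$ moves an empirical mean by at most $2r/n$ and a penalty by at most $1/n$, so the rise is at most
$3r/n\le51r/m$. Using~\eqref{eq:U} and $\log t\le r^2\le\sqrt m$, we get
\[
 \frac{m^{3/4}}{60\,r}=\frac{0.85\,m^{-1/4}}{51r/m}\le U_j(s)+U_h(s)\le10\bigl(c_0\sqrt{2m}+\log t\bigr)<20(c_0+1)\sqrt m.
\]
This says that $m<n_*$, a contradiction.
\end{proof}

The last step follows the rounds that are passed on. Put $j_0=i$, and list the other arms as $j_1,\dots,j_{K-1}$ in increasing order of their
means, with equal means listed in increasing order of the final counts $N_{t,\cdot}$. Define
\[
 M_k=\log t+\sum_{l=0}^kN_{t,j_l}.
\]
Fix $k\ge1$ and write $j=j_k$. We claim that $V_j(t)=O(M_{k-1})$. At most $M_{k-1}$ of the rounds counted by $V_j(t)$ are draws of
$j_0,\dots,j_{k-1}$. In any other counted round $s+1$, the drawn arm $h$ comes later than $j$ in the list, but is below $j$ at time $s$.
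There are three cases.
\begin{itemize}
 \item $N_{s,j}<n_*$. By~\eqref{eq:U}, there are at most $5(c_0\sqrt{n_*}+\log t)=O(\log t)$ such rounds.
 \item $N_{s,j}\ge n_*$ and $\mu_h>\mu_j$. By~\eqref{eq:score}, the score of $j$ is less than $\mu_j$, and hence so is the score of $h$. This
 forces $r/\sqrt{N_{s,h}}+N_{s,h}^{-1/4}>\mu_h-\mu_j$, so $N_{s,h}=O(\log t)$. Each such round increases $N_{s,h}$, so there are
 $O(\log t)$ of them.
 \item $N_{s,j}\ge n_*$ and $\mu_h=\mu_j$. This case cannot occur. Indeed, $N_{t,h}\ge N_{t,j}$ by the order of the list. If
 $N_{s,h}\le N_{s,j}$, the two counts would be equal at some time in $[s,t]$, contrary to Lemma~\ref{lem:separate}. So $N_{s,h}>N_{s,j}$, and
 the same lemma gives $N_{s,h}>2N_{s,j}$. Since $1.05\cdot2^{-1/4}<0.95$, \eqref{eq:score} then places $h$ above $j$.
\end{itemize}
This proves the claim, and~\eqref{eq:V} turns it into $Q(N_{t,j_k})=O(M_{k-1})$. By~\eqref{eq:rate}, there is a constant $C\ge1$, depending
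only on the instance and on $Q$, such that
\[
 Q(M_k)\le Q(M_{k-1})+Q(N_{t,j_k})\le CM_{k-1}\qquad\text{for }k=1,\dots,K-1.
\]
We have $M_{K-1}\ge t$. Applying $Q$ repeatedly and using~\eqref{eq:rate} once more,
\[
 Q^{\circ(K-1)}(t)\le C^{K-1}M_0=C^{K-1}\bigl(\log t+N_{t,i}\bigr).
\]
Hence $\PP{N_{t,i}<h_t}\le6K/t^2$ for $h_t=C^{1-K}Q^{\circ(K-1)}(t)-\log t$, and $h_t/\log t\to\infty$ by~\eqref{eq:criterion}. The arm $i$
was arbitrary, so Lemma~\ref{lem:finish} applies. Finally, $f_n(\Delta/2)=q_n$ for all large $n$, so
$\sum_{n<T}f_n(\Delta/2)\le Q(T)+O(1)$. \qed

\subsection{The proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}
For part (a), suppose to the contrary that $R_T=O(T^{(K-2)/(K-1)})$ on every instance. In particular, the rule is reliable. Let
$\phi(u)=\PP{Z\le-\sqrt u}$, so that $f_n(1)=\phi(n)$. Lemma~\ref{lem:cost}, applied to an instance with $\Delta=\frac12$, gives
\[
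 m\phi(m)\le\sum_{n\le m}\phi(n)=O\bigl(m^{(K-2)/(K-1)}\bigr),
\]
and so $\phi(u)^{K-1}=O(1/u)$. Let $k\le K-1$ be the smallest positive integer with $\phi(u)^k=O(1/u)$. Then $u\phi(u)^{k-1}$ is unbounded as
$u\to\infty$, with the convention $\phi^0=1$. Consider the instance in which arms $1,\dots,k$ always pay $2$ and the other arms always pay
$0$.

We first show that, with positive probability, each of the $k$ top arms keeps a fixed share of the rounds. Choose $w>0$ with
$\PP{|Z|<w}\ge\frac12$, and $n_0\ge w^2$ with $Ke^{-n_0/2}\le\frac12$. By Lemma~\ref{lem:com}, there is $t_0\ge K$ such that the event
$B_0=\{\min_iN_{t_0,i}\ge n_0\}$ has probability at least $\frac12$. Finally, choose $u\ge2t_0/n_0$ with
\[
 2^{-K}\phi(w^2u)^{k-1}\ge2/u.
\]
Suppose that $B_0$ holds, that $t\ge t_0$, and that a top arm $i$ has $N_{t,i}\ge t/u$. Consider the event that arm $i$ and all bottom arms
receive noise $|Z|<w$, while the other top arms receive noise $Z\le-w\sqrt u$. On this event, the bottom arms have indices below $1$, the
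other top arms have indices at most $2-w\sqrt{u/t}$, and the index of arm $i$ exceeds both of these numbers. So arm $i$ is drawn with
conditional probability at least $2/u$.

Since $e^{1/u}\bigl(1-(1-e^{-1})\frac2u\bigr)\le1$, the process $\exp(t/u-N_{t,i})$, started at $t_0$ and stopped when it first exceeds $1$,
is a supermartingale on $B_0$. Its initial value is at most $e^{-n_0/2}$. By Ville's inequality and a union bound, the event
\[
 B=\{N_{t,i}\ge t/u\ \text{ for all $i\le k$ and all $t\ge t_0$}\}
\]
has probability at least $\frac14$.

Arm $K$ is drawn only if its own perturbation exceeds $1$, or all $k$ top arms have perturbations at most $-1$. When all top arms have
$N_{t,i}\ge t/u$, the second possibility has conditional probability at most $\phi(t/u)^k=O(1/t)$. Together with Lemma~\ref{lem:light}, this
gives $\EE{N_{T,K}\mathbb{I}_B}=O(\log T)$, which contradicts Lemma~\ref{lem:com}.

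For part (b), fix $0<\alpha<1/(K-1)$ and put $\kappa=1-(K-1)\alpha>0$. Let $Z\le0$ satisfy $\PP{Z<-z}=\frac12\min\{1,z^{-2\alpha}\}$ for
$z>0$, so that $\PP{Z=0}=\frac12$. On $\cE_t$, the empirical means stay within $D=\Delta_{\max}+2r$ of each other up to time $t$. Arm $i$ is
then drawn whenever its noise is $0$ and all the others are below $-D\sqrt t$. So on $\cE_t$,
\[
 p_s:=\PP{I_{s+1}=i\mid\F_s}\ge2^{-K}(D^2t)^{-(K-1)\alpha}\qquad\text{for }K\le s<t,
\]
and $\sum_{s=K}^{t-1}p_s\ge4t^{\kappa/2}$ when $t$ is large. The variable $\exp\bigl((1-e^{-1})\sum_{s=K}^{t-1}p_s-N_{t,i}\bigr)$ has
expectation at most $1$. Markov's inequality gives $\PP{\cE_t,\ N_{t,i}<t^{\kappa/2}}\le\exp(-t^{\kappa/2})$. Lemma~\ref{lem:finish} now
yields $R_T=O(T^{1-\alpha})$, and it remains to take $\alpha$ close to $1/(K-1)$. \qed

\appendix
\section{Technical proofs}

\subsection{The proof of Theorem~\ref{thm:two}}\label{app:two}
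Tie-breaking plays no role below, so we may call the optimal arm $1$. Let $J$ be the smallest positive integer such that
$|\oX_{i,n}-\mu_i|\le\Delta/4$ for both arms and all $n\ge J$. By Hoeffding's inequality, $\PP{J=n}$ decays exponentially in $n$. Once both
counts have reached $J$, arm $2$ is drawn only when arm $1$ is undercut by $\Delta/2$. Since $f_n(\Delta/2)\le\min\{\frac12,128/(n\Delta^2)\}$,
Lemma~\ref{lem:undercut} bounds the expected number of these draws by $256(1+\log T)/\Delta^2$.

Let $m_k$ be the larger of $J$ and the count of arm $2$ at the $k$-th draw of arm $1$, with $m_k=\infty$ if that draw never happens. Then
$m_1=J$, and arm $2$ is drawn at most $m_J$ times before both counts reach $J$. It remains to show that $\EE{m_J}<\infty$.

Condition on all the rewards, and put $d_k=|\oX_{1,k}-\mu_1|\le1$ and $\theta_k=d_k^2/16$. Suppose that arm $1$ has count $k$ and arm $2$ has
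count $m\ge J$. The empirical mean of arm $2$ is then below $\mu_1$, so arm $1$ is drawn if its noise is $0$ and the other noise is below
$-d_k\sqrt m$. This has probability $\min\{\frac14,\frac1{\theta_km}\}\ge\frac1{4+\theta_km}$. Conditionally also on the run up to the $k$-th
draw of arm $1$, we thus have
\[
 \PP{m_{k+1}\ge m}\le(4+\theta_km)\,\PP{m_{k+1}=m}\qquad\text{for all }m>m_k.
\]
Summing over $m_k<m\le M$ gives $\EE{\min\{m_{k+1},M\}}\le m_k+4+\theta_k\EE{\min\{m_{k+1},M\}}$. Letting $M\to\infty$, the conditional
expectation of $m_{k+1}$ is at most $(m_k+4)/(1-\theta_k)\le e^{2\theta_k}(m_k+4)$. Iterating,
\begin{equation}\label{eq:mJ}
 \EE{m_J\mid\text{rewards}}\le5J\exp\Bigl(\frac18\sum_{k\le J}d_k^2\Bigr).
\end{equation}

Now fix $n$. Let $Y=(X_{1,k}-\mu_1)_{k\le n}$, and let $H$ be the $n\times n$ matrix with $H_{kl}=1/k$ for $l\le k$ and zeros elsewhere, so
that $\sum_{k\le n}d_k^2=\|HY\|^2$. By Hardy's inequality $\|H\|\le2$, so the eigenvalues $\lambda_l$ of $HH^\top$ are at most $4$. Their sum
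is $\sum_{k\le n}1/k\le1+\log n$. With an independent standard Gaussian vector $g$, Hoeffding's lemma gives
\[
 \EE{e^{\|HY\|^2/4}}=\EE{e^{\langle H^\top g,Y\rangle/\sqrt2}}\le\EE{e^{\|H^\top g\|^2/16}}
 =\prod_l\Bigl(1-\frac{\lambda_l}8\Bigr)^{-1/2}\le\exp\Bigl(\sum_l\frac{\lambda_l}8\Bigr)\le(en)^{1/8}.
\]
By~\eqref{eq:mJ} and the Cauchy--Schwarz inequality, $\EE{m_J}\le\sum_n5n\,(en)^{1/16}\sqrt{\PP{J=n}}<\infty$. \qed

\subsection{The proof of Corollary~\ref{cor:half}}\label{app:cor}
We first verify the stated properties of $L_a$. The function $A$ is an increasing $C^1$ bijection of $[0,\infty)$, with $A'=1$ on $[0,1]$ and
$xA'(x)=A'(\log x)$ for $x\ge1$. By induction over the intervals $[1,e],[e,e^e],\dots$, the derivative $A'$ is nonincreasing, and it tends to
$0$. The same is then true of $xA'(x)$ on $[1,\infty)$. For $x\ge e$, write $y=L_a(x)\in[1,x]$. Differentiating $A(y)=A(x)-a$ gives
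\[
 \frac{xL_a'(x)}{L_a(x)}=\frac{xA'(x)}{yA'(y)}\le1,
\]
so $L_a(x)/x$ is nonincreasing. Moreover, $a=\int_y^xA'\le yA'(y)\log(x/y)$ and $y\to\infty$, so $L_a(x)=o(x)$. For large $x$, the identity
$A(\log x)=A(x)-1$ gives $\log L_a(x)=L_a(\log x)=o(\log x)$. Thus $L_a(x)=x^{o(1)}$, and $L_a$ is a rate. If $a<1$, then
$\log x=L_{1-a}(L_a(x))=L_a(x)^{o(1)}$, so $L_a$ exceeds every power of the logarithm.

Since $L^{\circ(K-1)}(T)=\log T$ for large $T$, the rate $L$ violates~\eqref{eq:criterion}. The second claim of the corollary therefore
follows from Theorem~\ref{thm:lower}(a).

For the first claim, choose $x_k\ge e$ such that $\omega(T)\ge k$ for all $T\ge x_k$, and set
\[
 Q(x)=\sum_{k\ge1}\min\bigl\{L(x),\,2^{-k}\sqrt{x/x_k}\bigr\}.
\]
Each term is nondecreasing and has a nonincreasing ratio to $x$, and $Q(x)\le\sqrt x$. Each term equals $L(x)$ for large $x$, so
$Q/L\to\infty$ and $Q$ is a rate. For large $T$, with $y=L^{\circ(K-2)}(T)$, we get
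\[
 \frac{Q^{\circ(K-1)}(T)}{\log T}\ge\frac{Q(y)}{L(y)}\longrightarrow\infty.
\]
Finally, at most $\omega(T)$ terms have $x_k\le T$, and the others sum to at most $1$ at $x=T$. Hence $Q(T)\le\omega(T)L(T)+1$ for large $T$,
and Theorem~\ref{thm:upper} gives the result. \qed

\end{document}
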